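# Matching Anonymized Time Series When Users Choose Their Own Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Takbiri, Houmansadr, Goeckel and Pishro-Nik, $n$ users obfuscate their time series at a common noise level, and an adversary matches the anonymized series to known profiles. We ask what happens when each user chooses her own level, and whether one user can buy privacy alone. We consider i.i.d. traces of length $m\to\infty$ on $r$ symbols, profiles drawn from a density bounded above and below, and public noise levels $a_u$ that tend to zero uniformly. Put $s_u=a_u+m^{-1/2}$ and $N=m^{-(r-2)/2}\sum_{v\ne1}\min(s_1,s_v)$. We prove that user 1 has perfect privacy if $N\to\infty$ and no privacy if $N\to0$. The condition $N\to\infty$ is necessary when $r=2$, but not when $r\ge4$. We then suppose that the other users share one level, at most hers, and that $N\ge1$. For $r=2$, her extra noise can enlarge her effective anonymity set from order $N$ to at most order $N^2$, and we find its exact order. For $r\ge4$, once $N$ exceeds a constant, she obtains the same order of anonymity as if everyone used her level. For $r=3$ we prove this when $N/\log^3n\to\infty$.

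## I. Introduction

Health monitors, smart meters and navigation services collect long time series from their users. Two standard protections are *anonymization*, which replaces names by pseudonyms, and *obfuscation*, which adds noise to the samples. An adversary who knows the users' habits can try to undo both by statistical matching. Building on [2], Takbiri et al. [1] studied which trace lengths and noise levels defeat this adversary. Later work treats dependent users [3], profiles learned from data [4], and pattern-matching attacks [5].

In [1] the noise level is a parameter of the whole system. However, obfuscation runs on each user's own device, and users value privacy differently. If they choose different levels, who is protected? In particular, can one cautious user protect herself in a careless population?

Personal privacy parameters are familiar in differential privacy [6], where a user who randomizes locally has a guarantee whatever the others do. Here the noise vanishes, so it protects a user only by making her trace confusable with other traces. Closer in spirit are mix networks in which each sender chooses a delay [7]. Su et al. [8] bound the leakage of shuffled heterogeneous messages through a common component of the users' distributions. Long traces from distant profiles have essentially no such component.

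The attack in [1] looks for the trace nearest to the target's profile. This is of no use against a cautious user, since many traces fit her profile. Our attacks instead account for the other users' traces and see which one remains. Joint matching is studied in [9], and [10] shows that it can outperform single-user attacks. Our analysis of it uses the alternating-cycle and Bhattacharyya bounds of planted matching [11], [12]. That literature, including the study of posteriors in [13], mainly concerns a typical point under a common noise law, whereas our target is exceptional.

The closest mathematical work concerns randomly perturbed lattices. Holroyd and Soo [14] used linear statistics to detect a deleted point in dimensions one and two. Peres and Sly [15] showed that, in dimension at least three, large Gaussian perturbations make deletion absolutely continuous. Their proof shifts points along the unpredictable paths of [16]. We borrow both ideas. Our problem differs in that the exceptional point must be located, the population is finite and random, and we seek the order of its posterior probability.

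Section II gives the framework. Sections III and IV prove achievability, Section V proves the converses, and Section VI discusses consequences.

### A. Summary of the Results

Let $\sigma=m^{-1/2}$, $d=r-1$ and $s_u=a_u+\sigma$. Define
$$N=\sigma^{d-1}\sum_{v=2}^n\min(s_1,s_v),\qquad N^+=n\,s_1\sigma^{d-1}.$$
Roughly, $N^+$ counts the traces that fit user 1's profile, while $N$ counts the users with whom she could plausibly exchange traces.

Under the assumptions of Section II, user 1 has perfect privacy if $N\to\infty$ (Theorem 1) and no privacy if $N\to0$ (Theorem 5). For $r=2$, she has perfect privacy if and only if $N\to\infty$ (Theorem 4).

We also determine her *crowd size* $K$, the reciprocal of the posterior probability of her true pseudonym, when all other users have one level $a\le a_1$.

| Regime | Order of $K$ in probability |
|---|---|
| any $r$, $N\to0$ | $1$ |
| $r=2$, $N\ge1$ | $\min(N^+,N^2)$ |
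| $r=3$, $N/\log^3n\to\infty$ | $N^+$ |
| $r\ge4$, $N$ at least a constant $N_0$ | $N^+$ |

In this table $N$ does not depend on $a_1$, and $N^+$ does not depend on $a$. For $r\ge4$, the other users therefore decide whether her noise works at all. A constant-factor change in $N$ can take her from being identified with probability $0.99$ to hiding in a polynomially large crowd.

## II. Framework

*Data Samples Model:* Fix $r\ge2$. Let $\Delta$ be the simplex of distributions on $r$ symbols, with Euclidean distance and with volume normalized to one. Let $o$ be the uniform distribution. User $u$ has a profile $P_u\in\Delta$ and i.i.d. samples $X_u(1),\dots,X_u(m)$ with law $P_u$. Users are independent. The profiles $P_2,\dots,P_n$ have a density $f$ with $0<\delta_1\le f\le\delta_2$. We fix $P_1=p$, an interior point other than $o$. This excludes only a null set of profiles.

*Obfuscation Model:* User $u$ has a deterministic level $a_u=a_u(n)\ge0$. She draws $R_u$ uniformly from $[0,a_u]$ once, and passes her samples through the $r$-ary symmetric channel with error probability $R_u$. The output $\mathbf Z_u$ is conditionally i.i.d. with law
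$$Q_u=P_u+\tfrac r{r-1}R_u(o-P_u).$$
Define
$$G_t(x)=o+e^{-t}(x-o),\qquad \Gamma(x,b)=\{G_t(x):0\le t\le b\},\qquad b_u=-\log\big(1-\tfrac r{r-1}a_u\big).$$
Given $P_u$, the point $Q_u$ is uniform on the segment $\Gamma_u=\Gamma(P_u,b_u)$.

*Anonymization Model:* The traces are released as $\mathbf Y_{\Pi(u)}=\mathbf Z_u$, where $\Pi$ is an independent uniform permutation.

*Adversary Model:* The adversary knows $p$ and all the levels, and observes $\mathcal O=(P_2,\dots,P_n,\mathbf Y)$.

**Standing assumption.** As $n\to\infty$, we have $m\to\infty$ and $\max_ua_u\to0$. In particular, $b_u\asymp a_u$.

**Definition 1** (after [1], [2]). User 1 has *perfect privacy* if $I(X_1(k);\mathcal O)\to0$ for every $k$. She has *no privacy* if $X_1(k)$ can be estimated from $\mathcal O$ with vanishing error probability.

**Definition 2.** Let $w_j=\mathbb P(\Pi(1)=j\mid\mathcal O)$. The *crowd size* of user 1 is $K=1/w_{\Pi(1)}$.

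*Notation:* Positive constants $c,C$ depend only on $r,p,\delta_1,\delta_2$ and on any indicated parameters. Estimates are for sufficiently large $n$. We write $K\gtrsim_Px_n$ if, for every $\varepsilon>0$, there is $c_\varepsilon>0$ such that $\mathbb P(K<c_\varepsilon x_n)\le\varepsilon$ for all large $n$. The relations $\lesssim_P$ and $\asymp_P$ are defined accordingly.

Let $T_u$ and $\widehat Y_j$ be the types (empirical distributions) of $\mathbf Z_u$ and $\mathbf Y_j$. Given their types, the traces are independently and uniformly ordered. Hence the posterior of $\Pi$ depends on the traces only through their types.

Let $\mu_q$ be the law of the type of $m$ samples from $q$, and let $\mu_\Gamma$ be its average over a segment $\Gamma$. Let $\eta$ be the uniform law on types, and put $g_q=\mu_q/\eta$ and $g_\Gamma=\mu_\Gamma/\eta$. By the Dirichlet integral, $\int_\Delta\mu_q\,dq=\eta$, and $q\mapsto g_q(z)$ is the Dirichlet density with parameters $mz(i)+1$.

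Write $|\Gamma|$ for length, $V(\Gamma)=(|\Gamma|+\sigma)\sigma^{d-1}$ and $V_u=s_u\sigma^{d-1}$. We use three elementary facts.

- **(F1)** By Hoeffding's inequality, $\mathbb P(|T_u-Q_u|>t\sigma\mid P_u,Q_u)\le2re^{-2t^2/r}$.
- **(F2)** For $v\ge2$, $Q_v$ has density at most $2^d\delta_2$. Hence the law of $T_v$ is at most $C\eta$.
- **(F3)** For $t\ge1$, the $t\sigma$-neighborhood of a segment $\Gamma$ has volume and $\eta$-measure at most $Ct^dV(\Gamma)$.

Fix a closed ball $\Delta_0$ centered at $p$ that avoids $o$ and the boundary of $\Delta$. The next two lemmas are proved in the appendices.

**Lemma 1.**
(a) User 1 has perfect privacy if and only if $K\to\infty$ in probability.

(b) Suppose a list of candidates for a discrete unknown is computed from some data. The probability that the list has at most $\beta$ entries, contains the true value, and that value has posterior probability below $1/t$, is at most $\beta/t$.

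**Lemma 2.** Fix $M\ge1$, and let $\Gamma,\Gamma'\subset\Delta_0$ be segments.

(a) If a type $z$ is within $M\sigma$ of $\Gamma$, then $c_M/V(\Gamma)\le g_\Gamma(z)\le C/V(\Gamma)$.

(b) If every point of $\Gamma$ is within $M\sigma$ of $\Gamma'$, and $V(\Gamma')\le MV(\Gamma)$, then $\sum_z\mu_\Gamma(z)^2/\mu_{\Gamma'}(z)\le C_M$.

## III. Perfect Privacy Analysis: Arbitrary Levels

**Theorem 1.** For every $r\ge2$ and all levels satisfying the standing assumption,
$$N\lesssim_PK\lesssim_P1+N^+.$$
In particular, user 1 has perfect privacy if $N\to\infty$.

**Intuition behind the proof.** Users 1 and $v$ can exchange traces only if each trace fits both profiles. The probability of this is governed by the shorter of their two segments.

**Proof.** For the upper bound, list the pseudonyms whose types are within $M\sigma$ of $\Gamma_1$. By (F1), the list contains $\Pi(1)$ with probability close to one when $M$ is large. By (F2) and (F3), its expected size is at most $1+CM^dN^+$. Now apply Markov's inequality and Lemma 1(b).

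For the lower bound, put
$$U=\sum_{v=2}^n\frac{g_{\Gamma_1}(T_v)\,g_{\Gamma_v}(T_1)}{g_{\Gamma_1}(T_1)\,g_{\Gamma_v}(T_v)}.$$
The posterior weight of a permutation $\pi$ is proportional to $\prod_ug_{\Gamma_u}(\widehat Y_{\pi(u)})>0$. Fix $j$. Each permutation with $\pi(1)\ne j$ arises in exactly one way from a permutation sending 1 to $j$, by exchanging the pseudonyms of user 1 and one other user. Summing the weights gives
$$K=\mathbb E[1+U\mid\mathcal O,\Pi(1)].$$
By the conditional Markov inequality, $\mathbb P(K\le\varepsilon U)\le\varepsilon$.

Choose $M$ so that $|T_1-Q_1|\le M\sigma$ with probability at least $1-\varepsilon$, and condition on such a pair $(Q_1,T_1)$. For each $v\ge2$, choose a subsegment $\Gamma_v^0=\Gamma(x_v,\min(b_1,b_v/2))$ of $\Gamma_1$ containing $Q_1$. Call $v$ a *partner* if

1. $P_v$ is within $\sigma$ of $\{G_{-t}(x_v):0\le t\le b_v/2\}$, and
2. $T_v$ is within $\sigma$ of $\Gamma_v^0$.

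The first event has probability at least $cV_v$. Since $G_t$ is a contraction for $t\ge0$, it implies that every point of $\Gamma_v^0$ is within $\sigma$ of $\Gamma_v$. The types in the second event have $\eta$-measure at least $cV(\Gamma_v^0)$. By Lemma 2(a), the second event therefore has conditional probability at least $cV(\Gamma_v^0)/V_v$.

Thus users are partners independently, with probabilities at least $c\min(V_1,V_v)$. By Chebyshev's inequality, there are at least $cN$ partners except with probability $C/N$.

For a partner $v$, both $T_1$ and $T_v$ are within $(M+2)\sigma$ of both $\Gamma_1$ and $\Gamma_v$. By Lemma 2(a), each partner contributes at least $c_M$ to $U$. Hence
$$\mathbb P(K<c_\varepsilon N)\le2\varepsilon+C/N.$$
When $N\le C/\varepsilon$, we use $K\ge1$ instead. This proves $K\gtrsim_PN$, and Lemma 1(a) gives the last assertion. ∎

The proof applies, with the same constants, if $\Gamma_1$ is replaced by any of its subsegments.

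## IV. Perfect Privacy Analysis: One Cautious User

Throughout this section, users $2,\dots,n$ have a common level $a\le a_1$. Write $s$ and $b$ for their values of $s_v$ and $b_v$, so that $N=(n-1)s\sigma^{d-1}$.

### A. Two-States Model

**Theorem 2.** If $r=2$, the other users have a common level $a\le a_1$, and $N\ge1$, then $K\gtrsim_P\min(N^+,N^2)$.

**Intuition behind the proof.** A distant user cannot take over user 1's trace directly. But a nearby user can take it, a second user can take the trace thus freed, and so on, until user 1 takes the last one. Each step is hidden among about $N$ users and costs about $1/N$ in divergence. On a line, the chain can therefore make about $N$ steps, passing about $N$ traces at each.

We set up the proof for general $r$, since the next subsection also uses it. Put $\ell_0=b/4+\sigma$. If $b_1<\ell_0$, then $N^+\asymp N$, and all claims of this section follow from Theorem 1. Otherwise set
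$$L=\lceil b_1/\ell_0\rceil\asymp s_1/s,\qquad \ell=b_1/L\in[\ell_0/2,\ell_0].$$
Since $N\ge1$ gives $1/s\le n$, we have $L=o(n)$.

Identify $\mathbb R^{d-1}$ with the directions in $\Delta$ orthogonal to $p-o$. For $i\in\mathbb Z$ and $y\in\mathbb Z^{d-1}$, define a *piece* and a *box* by
$$\Gamma^{i,y}=\Gamma\big(G_{i\ell}(p+\sigma y),\ell\big),$$
$$B^{i,y}=\{G_t(p+\sigma y'):(i-2)\ell<t\le(i-1)\ell,\ y'\in y+[0,1)^{d-1}\}.$$
We use only indices of size $O(L)$, so these sets lie within $o(1)$ of $p$. The boxes are disjoint and have volume of order $s\sigma^{d-1}$. Since $4\ell\le b+4\sigma$, they have the following property.

**(P)** If $q\in B^{i,y}$ and $|i'-i|\le1$, then every point of $\Gamma^{i',y'}$ is within $C(1+|y-y'|)\sigma$ of $\Gamma(q,b)$.

The pieces $\Gamma^{0,0},\dots,\Gamma^{L-1,0}$ partition $\Gamma_1$. Let $\iota$ be the index of the piece containing $Q_1$, and let $\mathsf P_i$ be the law of $\mathcal O$ given $\iota=i$.

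**Lemma 3.** There is a constant $C_0$ with the following property. Fix $J\ge1$, let $0\le i,j<L$ be distinct, and put $\tau=|i-j|$. Let $y_1,\dots,y_\tau$ be a random sequence in $\mathbb Z^{d-1}$ with $|y_{t+1}-y_t|_\infty\le1$ and $|y_1|_\infty,|y_\tau|_\infty\le J$. For an independent copy $y'$, put
$$\Phi=\mathbb E\big[(1+C_0/N)^{\#\{t:\,y_t=y'_t\}}\big].$$
Then, for every event $\mathcal E$,
$$\mathsf P_i(\mathcal E)\le\sqrt{\Phi-1}+\sqrt{C_J\,\Phi\,\mathsf P_j(\mathcal E)}.$$

*Proof.* A *configuration* consists of $T_1$ and the pairs $(P_v,T_v)$ for $v\ge2$. Let $\mathsf L_i$ be its law given $\iota=i$. This is a product measure. Given the configuration, the law of $\mathcal O$ depends only on the profiles and the multiset of types.

Let $i=i_0,i_1,\dots,i_\tau=j$ be consecutive integers, and put $y_0=0$. Given the path $y$, draw independently:

- distinct users $v_1,\dots,v_\tau$, uniformly from $\{2,\dots,n\}$;
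- profiles $q_t$ uniform on $B^{i_t,y_t}$, for $1\le t\le\tau$;
- types $\zeta_t$ with law $\mu_{\Gamma^{i_t,y_t}}$, for $0\le t\le\tau$;
- ordinary profile–type pairs for all remaining users.

We form two configurations. In both, $v_t$ has profile $q_t$. In the first, user 1 has type $\zeta_0$ and $v_t$ has type $\zeta_t$. In the second, user 1 has type $\zeta_\tau$ and $v_t$ has type $\zeta_{t-1}$. Their laws $\mathsf B$ and $\mathsf B'$ induce the same law of $\mathcal O$. By Cauchy–Schwarz, it suffices to prove
$$\int\Big(\frac{d\mathsf B}{d\mathsf L_i}\Big)^2d\mathsf L_i\le\Phi,\qquad\int\Big(\frac{d\mathsf B'}{d\mathsf L_j}\Big)^2d\mathsf L_j\le C_J\Phi.\tag{1}$$

In the first configuration, the pair of $v_t$ has density
$$\phi_t(q,z)=\frac{\mathbf 1\{q\in B^{i_t,y_t}\}\;\mu_{\Gamma^{i_t,y_t}}(z)}{\operatorname{vol}(B^{i_t,y_t})\,f(q)\,\mu_{\Gamma(q,b)}(z)}$$
with respect to an ordinary pair. By (P) and Lemma 2(b), $\|\phi_t\|_2^2\le C/(s\sigma^{d-1})$.

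Expand the first square in (1) using independent copies $(y,v)$ and $(y',v')$. A user selected in only one copy contributes a factor 1. If $v_t=v'_{t'}$, that user contributes $\langle\phi_t,\phi'_{t'}\rangle$. This is zero unless $t=t'$ and $y_t=y'_t$, because the boxes are disjoint.

For any set $A$ of steps, $\mathbb P(v_t=v'_t\text{ for all }t\in A)\le(2/n)^{|A|}$, since $\tau\le n/2$. The first integral is therefore at most
$$\mathbb E\sum_{A\subseteq\{t:\,y_t=y'_t\}}\Big(\frac{2C}{ns\sigma^{d-1}}\Big)^{|A|}\le\Phi.$$

The same computation applies to $\mathsf B'$, with two changes. At $t=1$, the bound on the squared norm is multiplied by $C_J$. In addition, user 1 contributes the factor
$$\sum_z\mu_{\Gamma^{j,y_\tau}}(z)\,\mu_{\Gamma^{j,y'_\tau}}(z)/\mu_{\Gamma^{j,0}}(z),$$
which is at most $C_J$ by Cauchy–Schwarz and Lemma 2(b). This proves (1). ∎

**Lemma 4.** Fix $\varepsilon\in(0,1)$ and $C_*\ge1$. Suppose that for each $i$ there are at least $H\ge1$ indices $j$ such that
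$$\mathsf P_i(\mathcal E)\le\varepsilon+C_*\sqrt{\mathsf P_j(\mathcal E)}\quad\text{for all events }\mathcal E.\tag{2}$$
Then $\mathbb P(K<c_{\varepsilon,C_*}HN)\le7\varepsilon$.

*Proof.* Evaluate all conditional probabilities at the true values. By Bayes' rule,
$$K=\frac{\mathbb P(\iota\mid\mathcal O,\Pi(1))}{\mathbb P(\iota\mid\mathcal O)\;\mathbb P(\Pi(1)\mid\mathcal O,\iota)}.\tag{3}$$

The pair $(\mathcal O,\Pi(1))$ determines $T_1$. At most $CM$ pieces of $\Gamma_1$ come within $M\sigma$ of $T_1$. By (F1) and Lemma 1(b), the numerator is at least $c_\varepsilon$ except with probability $2\varepsilon$.

Theorem 1, applied to the subsegment $\Gamma^{\iota,0}$, gives $\mathbb P(\Pi(1)\mid\mathcal O,\iota)\le C_\varepsilon/N$ except with probability $\varepsilon$.

Finally, put $\delta=(\varepsilon/C_*)^2$ and condition on $\iota=i$. The event $\{d\mathsf P_j/d\mathsf P_i<\delta\}$ has $\mathsf P_j$-probability at most $\delta$. If $j$ satisfies (2), its $\mathsf P_i$-probability is thus at most $2\varepsilon$. Except with probability $4\varepsilon$, at least $H/2$ of the likelihood ratios are therefore at least $\delta$. The prior probabilities of the pieces differ by a factor of at most $e^{b_1}\le2$, so in that case $\mathbb P(\iota\mid\mathcal O)\le4/(\delta H)$.

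Substituting the three bounds in (3) proves the lemma. ∎

**Proof of Theorem 2.** Here $d=1$, so the path in Lemma 3 is trivial and $\Phi\le\exp(C_0|i-j|/N)$. If $|i-j|\le\varepsilon^2N/(2C_0)$, then $\Phi-1\le\varepsilon^2$ and (2) holds. It also holds for $j=i$. Lemma 4 now gives $K\gtrsim_PN\min(L,N)$, and $NL\asymp N^+$. ∎

### B. Extension to $r$-States

In higher dimensions the chain can wander sideways, and two independent chains seldom meet. We use the following result of Häggström and Mossel [17], which sharpens [16]. There is an integer-valued process with $S_0=0$ and $|S_{t+1}-S_t|=1$ such that
$$\mathbb P(S_{t'+t}=x\mid S_0,\dots,S_{t'})\le\alpha_t:=\frac{C\log^2(t+1)}t\qquad(t\ge1,\ t'\ge0,\ x\in\mathbb Z).\tag{4}$$

**Theorem 3.** There is a constant $N_0=N_0(r,p,\delta_1,\delta_2)$ with the following property. Suppose that the other users have a common level $a\le a_1$, and that either

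- $r\ge4$ and $N\ge N_0$, or
- $r=3$ and $N/\log^3n\to\infty$.

Then $K\asymp_PN^+$. In these regimes, user 1 has perfect privacy if and only if $N^+\to\infty$.

**Proof.** The upper bound is in Theorem 1. For the lower bound, let $d_0=\min(d-1,2)$ and work in $d_0$ of the transverse coordinates. Let $W_t$ be a vector of $d_0$ independent copies of $S_t$, translated by an independent uniform point of $\{1,\dots,J\}^{d_0}$. In Lemma 3, take the path
$$y_t=W_{\min(t-1,\,\tau-t)},$$
which goes out and then retraces its steps.

Let $W'$ be an independent copy of $W$, and let $\nu=\#\{0\le t\le n:W_t=W'_t\}$. The paths $y$ and $y'$ coincide at most $2\nu$ times. Put $\alpha_0=1$ and
$$\theta=(1+C_0/N)^2-1,\qquad\gamma=\sum_{t=1}^n\alpha_t^{d_0},\qquad\gamma_J=\sum_{t=0}^n\min(J^{-d_0},\alpha_t^{d_0}).$$
Condition on $W'$ and apply (4) repeatedly. The probability that $W$ and $W'$ coincide at given times $t_1<\dots<t_l$ is at most
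$$\min(J^{-d_0},\alpha_{t_1}^{d_0})\prod_{h=2}^l\alpha_{t_h-t_{h-1}}^{d_0}.$$
Expanding $(1+\theta)^\nu$ over sets of times gives, whenever $\theta\gamma\le1/2$,
$$\Phi\le\mathbb E(1+\theta)^\nu\le1+\theta\gamma_J\sum_{l\ge0}(\theta\gamma)^l\le1+2\theta\gamma_J.$$

If $r\ge4$, then $\sum_t\alpha_t^2<\infty$. Choose $N_0\ge1$ so that $N\ge N_0$ implies $\theta\gamma\le1/2$. This choice does not involve $J$. By dominated convergence, $\gamma_J\to0$ as $J\to\infty$, uniformly in $n$. Given $\varepsilon$, we can thus fix $J$ so that $\Phi-1\le\varepsilon^2$.

If $r=3$, take $J=1$. Then $\gamma$ and $\gamma_J$ are $O(\log^3n)$, while $\theta=O(1/N)$. Hence $\Phi\to1$.

In both cases (2) holds for all $i$ and $j$, with $C_*$ independent of $n$. Lemma 4 with $H=L$ gives $K\gtrsim_PLN\asymp N^+$. The last assertion follows from Lemma 1(a). ∎

## V. Converse Results

Call a user $v$ *light* if $s_v\le s_1$, and *heavy* otherwise. User 1 is light. Both attacks below account for the light users and treat the heavy users' traces as background.

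### A. Two-States Model

**Theorem 4.** Let $r=2$.

(a) For arbitrary levels, if $N$ does not tend to infinity, then user 1 does not have perfect privacy.

(b) If the other users have a common level $a\le a_1$ and $N\ge1$, then $K\asymp_P\min(N^+,N^2)$.

**Proof.** Identify $\Delta$ with $[0,1]$, so that $|Q_v-P_v|\le a_v$. For a tent function $\Lambda(z)=(1-|z-x|/h)^+$ with center $x$ and scale $h$, the adversary can compute
$$F(\Lambda)=\sum_j\Lambda(\widehat Y_j)-\sum_{v\ge2\text{ light}}\mathbb E[\Lambda(T_v)\mid P_v]=\Lambda(T_1)+\xi(\Lambda)+\sum_{v\text{ heavy}}\Lambda(T_v).$$
Given the profiles, $\xi(\Lambda)$ is a sum of independent centered terms, one for each light $v\ge2$.

*The search.* Fix $M\ge4$ and a final scale $h_0\ge\sigma$. Let $h_1$ be the smallest of $h_0,2h_0,4h_0,\dots$ that is at least $Ms_1$. Start from $x=p$. For $h=h_1,h_1/2,\dots,h_0$, replace $x$ by the point of $h\mathbb Z\cap[x-3h,x+3h]$ whose tent of scale $h$ maximizes $F$. At the end, list all pseudonyms whose types are within $h_0$ of $x$.

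Call a tent at one of these scales *relevant* if its center is in $h\mathbb Z$ and within $5h$ of $T_1$. There are at most 11 at each scale. Let $\Xi$ be the sum of $\xi(\Lambda)^2$ over the relevant tents. Suppose that
$$|T_1-p|\le Ms_1,\qquad\Xi<\tfrac1{16},\qquad|T_v-T_1|>6h_1\ \text{ for all heavy }v.\tag{5}$$
If $|x-T_1|\le2h$ before step $h$, then all tents examined in that step are relevant. The one centered nearest to $T_1$ has $F>1/4$, while any tent vanishing at $T_1$ has $F<1/4$. Hence $|x-T_1|\le h$ after the step.

By induction, under (5) the list contains $\Pi(1)$, and every listed type is within $2h_0$ of $T_1$. The first condition in (5) fails with probability at most $C/M^2$.

*The error.* Put $e_v=\sum(\Lambda(T_v)-\Lambda(P_v))^2$, summed over the relevant tents. Given $T_1$ and the profiles, the mean of $\Xi$ is at most the sum of the means of $e_v$ over light $v\ge2$. With $D=|P_v-T_1|$, we claim that
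$$\mathbb E[e_v\mid T_1,P_v]\le\begin{cases}Cs_v^2/h_0^2&\text{always},\\ Cs_v^2/D^2&\text{if }D\ge4s_v.\end{cases}\tag{6}$$

Let $D'=|T_v-P_v|$, whose second moment is at most $Cs_v^2$. A tent of scale $h$ is $1/h$-Lipschitz, so $e_v\le CD'^2/h_0^2$. This gives the first bound.

For the second, suppose first that $D'\le D/2$. Then only scales $h\ge D/12$ contribute, so $e_v\le CD'^2/D^2$. If instead $D'>D/2\ge2s_v$, then $|T_v-Q_v|\ge D'/2$, and
$$e_v\le\frac{CD'^2}{\sigma^2}\le\frac{C|T_v-Q_v|^4}{\sigma^2D^2}.$$
By (F1), the right side has mean at most $C\sigma^2/D^2$. This proves (6).

*Part (b).* There are no heavy users. Take $h_0=MNs\ge4s$. Integrating (6) over $P_v$ gives $\mathbb E\Xi\le Cns^2/h_0\le C/M$. Thus (5) fails with probability at most $C/M$. The expected number of types within $2h_0$ of $T_1$ is at most $1+Cnh_0\le CMN^2$. Lemma 1(b) gives $K\lesssim_PN^2$. Theorems 1 and 2 supply the remaining bounds.

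*Part (a).* Pass to a subsequence on which $N\le\bar N<\infty$. Take $h_0=\sigma$, so that $h_1\le2Ms_1$. Condition on $T_1$, and consider the event
$$\mathcal E=\{|P_v-T_1|>Ms_v\text{ for all light }v\ge2\}\cap\{|T_v-T_1|>12Ms_1\text{ for all heavy }v\}.$$
Its conditions are independent across users, and the one for $v$ fails with probability at most $CM\min(s_1,s_v)=o(1)$. Hence $\mathbb P(\mathcal E\mid T_1)\ge e^{-CM\bar N}$.

Given $T_1$ and $\mathcal E$, the users remain independent. The light profiles have densities at most $2\delta_2$, and the law of a light user's type given her profile is unchanged. The second bound in (6) yields
$$\mathbb E[\Xi\mid T_1,\mathcal E]\le\frac CM\sum_{v\ge2\text{ light}}s_v\le\frac{C\bar N}M.$$
The conditional expected number of other types within $2\sigma$ of $T_1$ is at most $Cn\sigma\le C\bar N$.

Fix $M$ large in terms of $\bar N$. With probability bounded away from zero, the list then contains $\Pi(1)$ and has bounded size. By Lemma 1, user 1 does not have perfect privacy. ∎

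### B. No Privacy Region for $r$-States

**Theorem 5.** For every $r\ge2$ and all levels satisfying the standing assumption, the adversary can guess $\Pi(1)$ with error probability at most $CN$. In particular, user 1 has no privacy if $N\to0$, however large $N^+$ is.

**Proof.** The adversary chooses an injection $\pi$ from the light users to the pseudonyms that maximizes $\prod_{v\text{ light}}g_{\Gamma_v}(\widehat Y_{\pi(v)})$, and outputs $\pi(1)$.

Draw an arrow from each light user $v$ to the owner $v^+$ of the trace assigned to $v$. If the guess is wrong, the component of user 1 is either a nontrivial cycle of light users, or a path of light users followed by one heavy user. Restoring the true assignment on this component gives another injection. With $\psi_v=\sqrt{g_{\Gamma_v}}$, optimality therefore implies
$$\prod_{v\text{ light in the component}}\frac{\psi_v(T_{v^+})}{\psi_v(T_v)}\ge1.\tag{7}$$

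For a prescribed cycle or path, we bound the probability of (7) by the mean of its left side. Inner products are in $L^2(\eta)$. Given the light profiles, the types are independent and contribute the following factors.

- A light user $v$ with predecessor $u$ contributes $\langle\psi_u,\psi_v\rangle$.
- The first user $v$ of a path contributes $\langle1,\psi_v\rangle$.
- The final heavy user, with predecessor $u$, contributes at most $C\langle\psi_u,1\rangle$, by (F2).

Let $\mathsf A$ be the operator on $L^2(\eta)$ with the nonnegative symmetric kernel $\sum_{v\ge2\text{ light}}\mathbb E[\psi_v(z)\psi_v(z')]$, and let $n_H$ be the number of heavy users. Average over the independent profiles, sum over components, and then drop the requirement that their users be distinct. This gives
$$\mathbb P(\text{error})\le\sum_{l\ge1}\langle\psi_1,\mathsf A^l\psi_1\rangle+Cn_H\Big(\sum_{l\ge0}\langle\mathsf A^l1,\psi_1\rangle\Big)^2.\tag{8}$$

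We claim that
$$\langle1,\psi_v\rangle^2\le CV_v\ \text{ for every profile},\qquad(\mathbb E\psi_v(z))^2\le CV_v\ \text{ for every type }z\text{ and }v\ge2.\tag{9}$$
Put $\omega=(1+\operatorname{dist}(z,\Gamma_v)/\sigma)^{d+1}$. By Cauchy–Schwarz,
$$\langle1,\psi_v\rangle^2\le\Big(\sum_z\mu_{\Gamma_v}(z)\,\omega\Big)\Big(\sum_z\eta(z)/\omega\Big).$$
The first factor is at most $C$ by (F1). The second is at most $CV_v$, by summing (F3) over dyadic shells.

Likewise, $(\mathbb E\psi_v(z))^2\le\mathbb E[g_{\Gamma_v}(z)\,\omega]\;\mathbb E[1/\omega]$. If $z$ is within $t\sigma$ of $\Gamma_v$, then $P_v$ is within $2t\sigma$ of the segment $\{G_{-t'}(z):0\le t'\le b_v\}$. Thus (F3) gives $\mathbb E[1/\omega]\le CV_v$. By (F2),
$$\mathbb E[g_{\Gamma_v}(z)\,\omega]\le C\int_\Delta g_q(z)\,(1+|z-q|/\sigma)^{d+1}\,dq.$$
Under the Dirichlet density $g_q(z)$, the coordinate $q(i)$ is distributed as the $(mz(i)+1)$-th smallest of $m+d$ independent uniform variables. By Hoeffding's inequality, $|q(i)-z(i)|/\sigma$ has sub-Gaussian tails, uniformly in $z$. The integral is therefore bounded, which proves (9).

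By (9), $\mathsf A1\le\rho:=CN$ pointwise. Hence $\mathsf A^l1\le\rho^l$, and $\|\mathsf A\|\le\rho$ by the Schur test. If $\rho\le1/2$, the right side of (8) is at most $2\rho+Cn_HV_1\le CN$. If $\rho>1/2$, the bound is trivial.

Finally, the estimate $Y_{\pi(1)}(k)$ of $X_1(k)$ has error probability at most $CN+a_1$. ∎

## VI. Discussion

### A. Free Riders and Coalitions

Since $N\le N^+$, a user with $N^+\to0$ has no privacy, whatever vanishing levels the others choose. In the other direction, if $\sum_{v\ge2}V_v\to0$, then no vanishing level of her own protects her.

A coalition can protect itself, however. Let $r=2$ and $m/n^2\to\infty$. Suppose that user 1 and $n'$ other users adopt level $a_1$, while the rest add no noise. By Theorems 1 and 4, she has perfect privacy exactly when $n'a_1\to\infty$.

### B. A Threshold for Acting Alone

Suppose that nobody else obfuscates and that $m=\lceil\kappa n^{2/d}\rceil$ for a constant $\kappa>0$. Then $N\to\kappa^{-d/2}$. If $a_1=0$, Theorem 1 and Lemma 1 show that user 1 lacks perfect privacy for every $\kappa$.

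Now fix a sequence $a_1\to0$ with $a_1n^{1/d}\to\infty$. For $r=2$, she still lacks perfect privacy for every $\kappa$, by Theorem 4. For $r\ge4$, she has it for small $\kappa$ by Theorem 3, and lacks it for large $\kappa$ by Theorem 5 and Lemma 1. Leakage is nondecreasing in $m$. Hence there is a critical value $\kappa^*\in(0,\infty)$, possibly depending on $p$, $f$ and the sequence $a_1$, with perfect privacy below it and not above it.

### C. Equal Levels

If all levels equal $a$, then $N\asymp n(a+m^{-1/2})m^{-(r-2)/2}$. For $r=2$ this recovers the thresholds $a\asymp1/n$ and $m\asymp n^2$ of [1].

For $r\ge3$, Theorem 2 of [1] asserts perfect privacy for arbitrary $m$ when $a$ exceeds $n^{-1/(r-1)}$ by a polynomial factor. Our Theorem 5 shows that this does not hold for the channel defined there. A single error probability moves a profile along a segment and leaves the direction of $P_u-o$ unchanged, and a long trace reveals that direction. By Theorems 1 and 5, the boundary lies at
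$$m\asymp\max\{n^{2/(r-1)},\,(na)^{2/(r-2)}\}.$$

## VII. Conclusions

With personal, public and vanishing noise levels, privacy is governed by $N$, to which each other user contributes according to the smaller of two levels. For two states, $N\to\infty$ is exactly the condition for perfect privacy, and a lone cautious user can at best square her crowd size. For four or more states, a sufficiently large constant $N$ already gives her the full benefit of her own noise.

For three states, we have not determined the order of a lone cautious user's crowd size when $N$ lies between a constant and $\log^3n$. Secret levels and Markov traces are also left open.

## Appendix A: Proof of Lemma 1

(a) Let
$$\beta_i=\mathbb P(Z_1(k)=i\mid\mathcal O)=\sum_jw_j\mathbf 1\{Y_j(k)=i\}.$$
The alphabet is finite and $\mathbb P(X_1(k)\ne Z_1(k))\le a_1\to0$. Hence perfect privacy is equivalent to $\mathbb E(\beta_i-p(i))^2\to0$ for every $i$.

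Condition on the profiles and the observed types. Then the $w_j$ are fixed, and the $Y_j(k)$ are independent with laws $\widehat Y_j$. The conditional mean of $\beta_i$ is $\sum_jw_j\widehat Y_j(i)$. This is the conditional mean of $T_1(i)$, so it converges to $p(i)$ in $L^2$. The expected conditional variance is
$$\mathbb E\sum_jw_j^2\,\widehat Y_j(i)(1-\widehat Y_j(i))=\mathbb E\big[K^{-1}T_1(i)(1-T_1(i))\big]=p(i)(1-p(i))\,\mathbb EK^{-1}+o(1).$$
Thus perfect privacy is equivalent to $\mathbb EK^{-1}\to0$. Since $K\ge1$, this means that $K\to\infty$ in probability.

(b) Given the data, at most $\beta$ values, each of posterior probability below $1/t$, have total posterior probability at most $\beta/t$. ∎

## Appendix B: Proof of Lemma 2

(a) The coordinates of $z$ are bounded away from zero, and the number of types is of order $m^d$. Stirling's formula gives $g_q(z)\asymp\sigma^{-d}e^{-mD(z\|q)}$. For $q\in\Delta_0$, the relative entropy satisfies $\frac12|z-q|^2\le D(z\|q)\le C|z-q|^2$. Averaging over $\Gamma$ yields
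$$g_\Gamma(z)\le C\sigma^{-d}\min(1,\sigma/|\Gamma|)\asymp1/V(\Gamma).$$
At least a fraction $\min(1,\sigma/|\Gamma|)$ of $\Gamma$ lies within $(M+1)\sigma$ of $z$, which gives the lower bound.

(b) Draw $q$ uniformly from $\Gamma$. Then draw $q'$ uniformly from the part of $\Gamma'$ within $(M+1)\sigma$ of $q$. That part has length at least $\min(\sigma,|\Gamma'|)$. Relative to the uniform law on $\Gamma'$, the density of $q'$ is therefore at most
$$\min\Big(1,\frac{2(M+1)\sigma}{|\Gamma|}\Big)\max\Big(1,\frac{|\Gamma'|}\sigma\Big)\le C_M.$$
Hence $\mathbb E\mu_{q'}\le C_M\mu_{\Gamma'}$. By the joint convexity of $(x,y)\mapsto x^2/y$,
$$\sum_z\frac{\mu_\Gamma(z)^2}{\mu_{\Gamma'}(z)}\le C_M\,\mathbb E\sum_z\frac{\mu_q(z)^2}{\mu_{q'}(z)}=C_M\,\mathbb E\Big(\sum_i\frac{q(i)^2}{q'(i)}\Big)^m\le C_M\big(1+C(M+1)^2\sigma^2\big)^m.$$
The right side is bounded because $m\sigma^2=1$. ∎

## References

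[1] N. Takbiri, A. Houmansadr, D. Goeckel and H. Pishro-Nik, "Matching anonymized and obfuscated time series to users' profiles," *IEEE Trans. Inf. Theory*, 2019. arXiv:1710.00197.

[2] Z. Montazeri, A. Houmansadr and H. Pishro-Nik, "Achieving perfect location privacy in wireless devices using anonymization," *IEEE Trans. Inf. Forensics Security*, 2017.

[3] N. Takbiri, A. Houmansadr, D. Goeckel and H. Pishro-Nik, "Privacy of dependent users against statistical matching," arXiv:1806.11108.

[4] N. Takbiri, D. Goeckel, A. Houmansadr and H. Pishro-Nik, "Asymptotic limits of privacy in Bayesian time series matching," arXiv:1902.06404.

[5] B. Guan, N. Takbiri, D. Goeckel, A. Houmansadr and H. Pishro-Nik, "Superstring-based sequence obfuscation to thwart pattern matching attacks," arXiv:2108.12336.

[6] Z. Jorgensen, T. Yu and G. Cormode, "Conservative or liberal? Personalized differential privacy," *Proc. IEEE ICDE*, 2015.

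[7] R. Dingledine, A. Serjantov and P. Syverson, "Blending different latency traffic with alpha-mixing," *Proc. Privacy Enhancing Technologies*, 2006.

[8] P. Su, H. Cheng and P. Wang, "Mutual information bounds in the shuffle model," arXiv:2511.15051.

[9] J. Unnikrishnan, "Asymptotically optimal matching of multiple sequences to source distributions and training sequences," *IEEE Trans. Inf. Theory*, 2015.

[10] CJ Carey et al., "Measuring re-identification risk," arXiv:2304.07210.

[11] D. Kunisky and J. Niles-Weed, "Strong recovery of geometric planted matchings," *Proc. ACM-SIAM SODA*, 2022.

[12] J. Ding, Y. Wu, J. Xu and D. Yang, "The planted matching problem: Sharp threshold and infinite-order phase transition," *Probab. Theory Related Fields*, 2023.

[13] Z. Fan, T. L. H. Wee and K. Y. Yang, "Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit," arXiv:2603.08542.

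[14] A. E. Holroyd and T. Soo, "Insertion and deletion tolerance of point processes," *Electron. J. Probab.*, 2013.

[15] Y. Peres and A. Sly, "Rigidity and tolerance for perturbed lattices," arXiv:1409.4490.

[16] I. Benjamini, R. Pemantle and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, 1998.

[17] O. Häggström and E. Mossel, "Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions," *Ann. Probab.*, 1998.
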